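\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\small

\title{\bf Norms of signed sums of random vectors from arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $D$ be a symmetric convex body in $\R^n$, let $1/n\ls\delta\ls1$, and let $\rho_\delta(D)$ be the least $t$ for which some volume-preserving linear image of $tD$ has Gaussian measure $e^{-\delta n}$. We show that if $x_1,\ldots,x_n$ are independent and uniformly distributed in arbitrary measurable sets of volume one, and $S\subseteq\{-1,1\}^n$ has at most $2^{\delta n}$ elements, then with probability at least $1-e^{-\delta n}$
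$$\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_D\gr c\sqrt n\,\rho_\delta(D)$$
for all $\epsilon\in S$. For every $D$ and $\delta$ the bound is attained, up to an absolute constant, by an ellipsoid and a suitable $S$. This determines how far the estimates of Chasapis and Skarmogiannis extend when the sets are neither convex nor randomly rotated. The proof rests on a small ball inequality for sums of independent vectors with bounded densities, in which Gaussian measure takes the place of volume in the inequality of Gluskin and Milman. We also show that, for every norm, ellipsoids minimize $\E\|x_1+\cdots+x_n\|_D$ among bounded sets of given volume, up to a factor $1+O(\log(en)/n)$.
\end{abstract}

\section{Introduction}

The vector balancing constant of two symmetric convex bodies $K$ and $D$ in $\R^n$ is
$$\beta(K,D)=\max_{x_1,\ldots,x_n\in K}\ \min_{\epsilon\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D .$$
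Banaszczyk \cite{Ban} bounded it from below by $c\sqrt n\,(|K|/|D|)^{1/n}$, where $|\cdot|$ stands for volume. This bound has nothing to do with the shape of $K$. Indeed, Gluskin and V.~Milman \cite{GM} showed that independent points $x_i$, uniformly distributed in any measurable sets $V_i\subseteq\R^n$ of volume one, satisfy
\begin{equation}\label{eq:GM}
\PP\Big(\Big\|\sum_{i=1}^m\lambda_ix_i\Big\|_D\ls t\,\|\lambda\|_2\,|D|^{-1/n}\Big)\ls\big(te^{(1-t^2)/2}\big)^n
\end{equation}
for all $\lambda\neq0$ and $0<t<1$, and a union bound over the signs gives Banaszczyk's estimate. For $K=B_2^n$ and $D=B_\infty^n$ the volume bound has the right order. This was the conjecture of Koml\'os, now a theorem of Guo, Fang and Lu \cite{GFL}.

Hajela \cite{Haj} observed that larger norms can be forced if the signs must be taken from a prescribed set $S\subseteq\{-1,1\}^n$. Chasapis and Skarmogiannis \cite{CS} strengthened his result: if $|S|\ls2^{\delta n}$ and $1/n<\delta<1$, then some orthonormal basis has $\|\sum\epsilon_ix_i\|_\infty\gr c\sqrt{\log(e/\delta)}$ for all $\epsilon\in S$. For a general norm they obtained variants of \eqref{eq:GM} in which $|D|^{-1/n}$ is replaced by a quantile of $\|G\|_D$, where $G$ is a standard Gaussian vector. Their points are drawn from the Euclidean ball \cite[Theorems 1.5 and 3.5]{CS}, or from a random rotation of a symmetric convex body \cite[Theorem 1.6]{CS}. In both cases it is rotational invariance that brings in the Gaussian measure $\gamma_n$.

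We ask how much of this gain over the volume bound remains under the hypotheses of Gluskin and Milman, that is, for unrelated sets of which only the volume is known. The answer must be invariant under $SL_n$, and it is given by the following parameter.

\begin{definition}
For a symmetric convex body $D$ in $\R^n$ let $\Gamma(D)=\max_{T\in SL_n}\gamma_n(TD)$. For $0<\delta\ls1$ we define $\rho_\delta(D)>0$ by
$$\Gamma\big(\rho_\delta(D)\,D\big)=e^{-\delta n}.$$
\end{definition}

A body with $\gamma_n(D)=\Gamma(D)$ is in the maximal Gaussian measure position of Bobkov \cite{Bob}. We shall see in Section \ref{sec:dilates} that
\begin{equation}\label{eq:range}
c\,|D|^{-1/n}\ls\rho_\delta(D)\ls C\sqrt{\log(e/\delta)}\,|D|^{-1/n}.
\end{equation}
Throughout, $c,C,c_1,\ldots$ are positive absolute constants, and $\simeq$ denotes equivalence up to such constants. Our main result is a lower bound together with a matching example for every norm.

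\begin{theorem}\label{thm:signs}
Let $D$ be a symmetric convex body in $\R^n$ and let $1/n\ls\delta\ls1$.
\begin{enumerate}
\item[{\rm (i)}] Let $x_1,\ldots,x_n$ be independent and uniformly distributed in measurable sets $V_1,\ldots,V_n\subseteq\R^n$ of volume one. If $S\subseteq\{-1,1\}^n$ and $|S|\ls2^{\delta n}$, then
$$\PP\Big(\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D\ls c\sqrt n\,\rho_\delta(D)\ \hbox{ for some }\epsilon\in S\Big)\ls e^{-\delta n}.$$
\item[{\rm (ii)}] There are an ellipsoid $\mathcal E$ of volume one and a set $S\subseteq\{-1,1\}^n$ with $|S|\ls2^{\delta n}$ such that, for $V_1=\cdots=V_n=\mathcal E$,
$$\PP\Big(\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D\ls C\sqrt n\,\rho_\delta(D)\ \hbox{ for some }\epsilon\in S\Big)\gr\frac12.$$
\end{enumerate}
\end{theorem}

For example, $\rho_\delta(B_p^n)\simeq n^{1/p}\sqrt{\min\{p,\log(e/\delta)\}}$ in this range of $\delta$. Theorems 1.5 and 1.6 of \cite{CS} are stated with the quantile of $\|G\|_D$ at level $(2^\delta e)^{-n}$. In a suitable position of $D$ this is at most $\rho_1(D)\simeq|D|^{-1/n}$, whereas $\rho_\delta(D)$ can be larger by a factor of order $\sqrt{\log(e/\delta)}$. In other positions the quantile of \cite{CS} may be much larger than $\rho_\delta(D)$, and then part (ii) shows that the random rotation cannot be removed from their theorem.

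Part (i) follows from a small ball inequality for any number of summands and arbitrary weights. Let $\lambda_1^*\gr\lambda_2^*\gr\cdots$ be the decreasing rearrangement of $(|\lambda_i|)$, continued by zeros, and for an integer $q\gr1$ put
$$\|\lambda\|_{(q)}=\frac1{\sqrt q}\sum_{i\ls q}\lambda_i^*+\Big(\sum_{i>q}(\lambda_i^*)^2\Big)^{1/2}.$$
This expression is familiar from Montgomery-Smith's work on Rademacher sums \cite{MS}. Splitting $\sum(\lambda_i^*)^2$ at $i=q$ one checks that
\begin{equation}\label{eq:flat}
\|\lambda\|_2\ls\|\lambda\|_{(q)}\ls\sqrt2\,\|\lambda\|_2\qquad\hbox{whenever }\ \|\lambda\|_\infty\ls\|\lambda\|_2/\sqrt q .
\end{equation}

\begin{theorem}\label{thm:small}
Let $X_1,\ldots,X_m$ be independent random vectors in $\R^n$ with densities bounded by $1$. Let $1/n\ls\delta\ls1$ and $q=\lceil\log(e/\delta)\rceil$. For every symmetric convex body $D$, every $\lambda\in\R^m\setminus\{0\}$ and every $z\in\R^n$,
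$$\PP\Big(\Big\|\sum_{i=1}^m\lambda_iX_i-z\Big\|_D\ls c\,\|\lambda\|_{(q)}\,\rho_\delta(D)\Big)\ls e^{-2\delta n}.$$
\end{theorem}

The case $\delta=1$ is \eqref{eq:GM} with a fixed small $t$. For smaller $\delta$, the theorem says that about $\log(e/\delta)$ summands of equal weight already produce the Gaussian radius. The radius is of optimal order for every $D$ when $\lambda$ is as in \eqref{eq:flat}, and for every $\lambda$ when $D$ is the cube (Remark \ref{rem:sharp}).

We do not determine the best constants in these two theorems. For the expectation, the method does give the asymptotically exact constant. We write $h$ for differential entropy and $M(D)$ for the average of $\|\cdot\|_D$ over the unit sphere.

\begin{theorem}\label{thm:mean}
Let $X_1,\ldots,X_m$ be independent random vectors in $\R^n$ with finite second moments and $h(X_i)\gr h(G)$, and let $\|\lambda\|_2=1$. For every symmetric convex body $D$,
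\begin{equation}\label{eq:mean}
\E\Big\|\sum_{i=1}^m\lambda_iX_i\Big\|_D\gr\Big(1-4\log(en)\sum_{i=1}^m\lambda_i^4\Big)\min_{T\in SL_n}\E\|G\|_{TD}.
\end{equation}
Consequently, taking the infimum over bounded measurable sets $V_1,\ldots,V_n$ of volume $|B_2^n|$, with $x_i$ independent and uniform in $V_i$, we have
\begin{equation}\label{eq:iso}
1-\frac{C\log(en)}n\ls\frac{\inf\E\|x_1+\cdots+x_n\|_D}{\sqrt n\,\min_{T\in SL_n}M(TD)}\ls1 .
\end{equation}
\end{theorem}

Volume lower bounds for such expectations go back to Bourgain, Meyer, Milman and Pajor \cite{BMMP}; see also \cite{GM} and \cite{CGS}. The closest Gaussian comparisons that we know concern log-concave vectors.
\begin{itemize}
\item Bizeul and Klartag \cite{BK}, building on Eldan and Lehec \cite{EL}, bound $\E\|G\|$ by $\E\|X\|$ for isotropic log-concave $X$. The loss is now known to be $O(\sqrt{\log n})$; see the introduction of \cite{Bra}.
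\item Paouris and Pathak \cite{PP} prove a localized comparison of this type for the Gaussian measure conditioned on a body in Bobkov's position. It yields the optimal reverse Urysohn inequality, which was found independently by Bizeul. The upper bound in \eqref{eq:range} is a small ball form of their estimates, and we do not claim it as new.
\item Brazitikos \cite{Bra} compares sums of independent, conditionally log-concave vectors with Gaussian vectors in the convex order, assuming that the conditional covariances are dominated by a fixed multiple of their average. Expected norms then agree within a factor $1\pm\varepsilon$ once $m\gr C\varepsilon^{-2}\log(en)$. When all $V_i$ are the same convex body, this gives the lower bound in \eqref{eq:iso} with an error of order $\sqrt{\log(en)/n}$.
\end{itemize}

The vectors in Theorem \ref{thm:small} need not have moments, comparable shapes or any concentration property, so a small ball estimate cannot be read off from a bound on the mean. Instead, we condition on the small ball event. This makes the summands dependent, but only to the extent of $O(\delta n)$ in relative entropy. We then couple each of them separately with a Gaussian vector and use the concentration of these Gaussian vectors. The argument loses a power of $\delta$, which is harmless because $\rho_{\delta^2}(D)\simeq\rho_\delta(D)$ for every $D$. We prove this last fact in Section \ref{sec:dilates}. The coupling and Theorem \ref{thm:mean} are in Section \ref{sec:coupling}, and Theorems \ref{thm:small} and \ref{thm:signs} are proved in Sections \ref{sec:small} and \ref{sec:signs}.

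\section{Dilates of a body of maximal Gaussian measure}\label{sec:dilates}

We first fix notation and list the results that we use. We write $\preceq$ for the order of symmetric matrices, $\Ent(\mu|\nu)$ for relative entropy, and $N(A,B)$ for the least number of translates of $B$ that cover $A$. For $0\ls s\ls1$ let $P_su(x)=\E\,u(sx+\sqrt{1-s^2}\,G)$, where $u$ may take scalar, vector or matrix values. Recall that $P_sP_t=P_{st}$, and that Lipschitz functions $u,v$ satisfy
\begin{equation}\label{eq:cov}
{\rm Cov}(u(G),v(G))=\int_0^1\E\langle P_s\nabla u(G),\nabla v(G)\rangle\,ds .
\end{equation}
Let $D$ be a symmetric convex body. The Cameron--Martin formula and Anderson's inequality \cite{And} give
\begin{equation}\label{eq:shift}
e^{-\|x\|_2^2/2}\gamma_n(D)\ls\gamma_n(D+x)\ls\gamma_n(D),\qquad x\in\R^n .
\end{equation}
By the (B)-theorem \cite{CFM}, $s\mapsto\log\gamma_n(e^{sA}D)$ is concave for every symmetric matrix $A$. By Pisier's theorem \cite[Chapter 7]{Pis}, there is an ellipsoid $\mathcal E$ with $|\mathcal E|=|D|$ and
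\begin{equation}\label{eq:pisier}
\max\{N(D,t\mathcal E),\,N(\mathcal E,tD)\}\ls e^{Cn/t},\qquad t\gr1 .
\end{equation}
Finally, Lieb's concavity theorem implies (see \cite[Section 3]{Tro}) that for a fixed symmetric matrix $A$ and independent symmetric random matrices $B_j$,
\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(A+\sum_jB_j\Big)\ls\tr\exp\Big(A+\sum_j\log\E e^{B_j}\Big).
\end{equation}

The maximum defining $\Gamma(D)$ is attained, since $TD$ lies in a thin slab when $T^{-1}$ has large norm. Also $\Gamma(D)<\Gamma(tD)\ls t^n\Gamma(D)$ for $t>1$. Thus $t\mapsto\Gamma(tD)$ increases continuously from $0$ to $1$, and $\rho_\delta(D)$ is well defined. If $A$ is symmetric with trace zero, the derivative of $\gamma_n(e^{sA}D)$ at $s=0$ is $-\int_D\langle Ax,x\rangle\,d\gamma_n$. Together with the (B)-theorem this gives Bobkov's criterion \cite{Bob}: $\gamma_n(D)=\Gamma(D)$ if and only if $\gamma_n$ conditioned on $D$ has a scalar covariance matrix.

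As in \cite{PP}, we exploit this scalar covariance. For our purposes it is essential that the resulting estimate improves as $\delta$ decreases.

\begin{proposition}\label{prop:dilates}
Let $D$ be a symmetric convex body with $\gamma_n(D)=\Gamma(D)=e^{-\delta n}$, where $0<\delta\ls1$. Then $D\supseteq e^{-3/2}B_2^n$ and
$$\gamma_n(C\sqrt t\,D)\gr\exp\big(-(\delta/e)^t\,n\big)\qquad\hbox{for all }t\gr1 .$$
\end{proposition}

\begin{proof}
Let $\nu$ be $\gamma_n$ conditioned on $D$, and write its covariance as $(1-a)I$. By Caffarelli's contraction theorem \cite{Caf}, $\nu$ is the law of $\nabla\varphi(G)$ for a convex function $\varphi$ with $1$-Lipschitz gradient. Thus $H=\nabla^2\varphi$ satisfies $0\preceq H\preceq I$, and the Gaussian Poincar\'e inequality gives
$$(1-a)I\preceq\E H(G)^2\preceq\E H(G).$$
In particular $a\gr0$. Gaussian measures maximize entropy for a given covariance, so
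$$\delta n=\Ent(\nu|\gamma_n)\gr\frac n2\big(-a-\log(1-a)\big).$$
Hence $a\ls2\sqrt\delta$ and $1-a\gr e^{-3}$. The support function of $D$ is at least $\sqrt{1-a}$ on the sphere, which proves the inclusion.

Put $\theta=\log(e/\delta)\gr1$. The number $a+(1-a)e^{-\theta}$ is at most $\min\{3\sqrt\delta,\,1-e^{-3}/2\}$, and therefore at most $e^{-2c_0\theta}$ for some absolute $c_0>0$. Since $e^{-\theta H}\preceq I-(1-e^{-\theta})H$, we obtain $\E e^{-\theta H(G)}\preceq e^{-2c_0\theta}I$.

Let $r\gr1$ be an integer and $\bar H=P_{1/\sqrt r}H$. If $G_1,\ldots,G_r$ are independent copies of $G$ and $Z=r^{-1/2}\sum G_j$, then $\E[H(G_j)\,|\,Z]=\bar H(Z)$. The convexity of $\tr\exp$ and \eqref{eq:lieb} give
$$\E\tr e^{-\theta r\bar H(G)}\ls\E\tr\exp\Big(-\theta\sum_{j=1}^rH(G_j)\Big)\ls ne^{-2c_0\theta r}.$$
As $(1-x/c_0)_+\ls e^{\theta r(c_0-x)}$ for $x\gr0$, it follows that
\begin{equation}\label{eq:few}
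\E\tr\big(I-\bar H(G)/c_0\big)_+\ls ne^{-c_0\theta r}.
\end{equation}
The map $\Psi=c_0^{-1}\sqrt r\,P_{1/\sqrt r}\nabla\varphi$ has Gaussian mean zero and Jacobian matrix $\bar H/c_0$, and it takes values in $D_r:=c_0^{-1}\sqrt r\,D$. The function $f=\frac12\dist(\cdot,D_r)^2$, with Euclidean distance, is convex and has $1$-Lipschitz gradient. Using $f\circ\Psi=0$, then \eqref{eq:cov} and \eqref{eq:few}, we get
\begin{equation}\label{eq:dist}
\E f(G)\ls\E\langle\nabla f(G),G-\Psi(G)\rangle=\int_0^1\E\tr\Big(P_s\nabla^2f(G)\,\big(I-\bar H(G)/c_0\big)\Big)ds\ls ne^{-c_0\theta r}.
\end{equation}

We pass from distances to measures by a variant of the argument of Kuelbs and Li \cite{KL}; see \cite{Mou} for general results of this kind. Given a symmetric convex body $K$, write $G_1=y+u$ with $y\in K$ and $\|u\|_2=\dist(G_1,K)$. If $G_2+\sqrt{15}\,u\in4K$, then the standard Gaussian vector $(\sqrt{15}\,G_1+G_2)/4$ lies in $2K$. By \eqref{eq:shift} and Jensen's inequality,
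$$\gamma_n(2K)\gr\gamma_n(4K)\exp\big(-8\,\E\dist(G,K)^2\big).$$
We apply this to $K=2^jD_r=D_{4^jr}$ for $j=0,1,\ldots$ and use \eqref{eq:dist}. The result is
$$-\log\gamma_n(2D_r)\ls16n\sum_{j\gr0}e^{-c_0\theta4^jr}.$$
For $r=\lceil C_1t\rceil$ with $C_1$ large enough, the right-hand side is at most $ne^{-\theta t}$.
\end{proof}

\begin{corollary}\label{cor:regular}
For every symmetric convex body $D$ we have $\rho_1(D)\simeq|D|^{-1/n}$ and
$$\rho_\delta(D)\ls\rho_{\delta'}(D)\ls C\sqrt{\frac{\log(e/\delta')}{\log(e/\delta)}}\ \rho_\delta(D),\qquad0<\delta'\ls\delta\ls1 .$$
In particular, \eqref{eq:range} holds.
\end{corollary}

\begin{proof}
The first displayed inequality is clear. The second is Proposition \ref{prop:dilates} for a maximizing position of $\rho_\delta(D)D$, with $t=\log(e/\delta')/\log(e/\delta)$. Since $\Gamma(tD)\ls t^n|D|$, we have $\rho_1(D)\gr e^{-1}|D|^{-1/n}$. For the converse we may assume that \eqref{eq:pisier} holds with $\mathcal E=2\sqrt nB_2^n$, so that $|D|^{1/n}\simeq1$. As $\gamma_n(\mathcal E)\gr3/4$, inequality \eqref{eq:shift} gives $\gamma_n(tD)\gr\frac34e^{-Cn/t}\gr e^{-n}$ when $t$ is a large absolute constant.
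\end{proof}

\section{Coupling each summand with a Gaussian vector}\label{sec:coupling}

We shall bound $\|\sum\lambda_iX_i\|_D$ from below by testing the sum against a functional that norms $\sum\lambda_iG_i$, where each Gaussian vector $G_i$ is coupled with $X_i$. Transporting the summands separately is an idea from the proofs of Young's inequality and of the entropy power inequality by Barthe \cite{Bar} and Rioul \cite{Rio}. We need to know that the conditional expectation of the norming functional, given $G_i$, has large entropy. This comes from the next lemma, whose scalar analogue follows from Borell's reverse hypercontractivity \cite{Bor}.

\begin{lemma}\label{lem:logdet}
Let $F$ be a measurable map from $\R^n$ to the symmetric $n\times n$ matrices, with $0\preceq F\preceq LI$ and $\E F(G)=I$. For $0\ls s<1$,
$$\E\log\det P_sF(G)\gr-\frac{s^2}{1-s^2}\,n\log L .$$
\end{lemma}

\begin{proof}
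We may assume that $F\succeq\eta I$ for some $\eta>0$. Indeed, the inequality for $(1-\eta)F+\eta I$ bounds $\E\log\det(P_sF(G)+\eta I)$ from below, and monotone convergence applies as $\eta\downarrow0$.

Let $u(t,x)=\E F(x+\sqrt{1-t}\,G)$, let $(B_t)$ be a standard Brownian motion in $\R^n$, and consider the martingale $M_t=u(t,B_t)$. Then $M_0=I$, and $M_{s^2}$ has the law of $P_sF(G)$. By It\^o's formula, $\psi(t)=\E\log\det(LM_t^{-1})$ satisfies
$$\psi'(t)=\frac12\,\E\sum_{j=1}^n\tr\Big[\big(M_t^{-1/2}\,\partial_ju(t,B_t)\,M_t^{-1/2}\big)^2\Big],\qquad 0\ls t<1.$$
Fix $(t,x)$, write $M=u(t,x)$ and $G=(\xi_1,\ldots,\xi_n)$, and set
$$R=M^{-1/2}F(x+\sqrt{1-t}\,G)M^{-1/2},\qquad A_j=\E[\xi_jR]=\sqrt{1-t}\,M^{-1/2}\,\partial_ju(t,x)\,M^{-1/2}.$$
Note that $\E R=I$ and $R\preceq LM^{-1}$. By \eqref{eq:lieb}, the matrix $Q=\sum\xi_jA_j-\frac12\sum A_j^2$ satisfies $\E\tr e^Q\ls n$. We use Klein's inequality $\tr(RQ)\ls\tr(R\log R-R+e^Q)$ and then the operator monotonicity of the logarithm:
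$$\frac12\sum_j\tr A_j^2=\E\tr(RQ)\ls\E\tr(R\log R)\ls\E\tr\big(R\log(LM^{-1})\big)=\log\det(LM^{-1}).$$
Therefore $(1-t)\psi'(t)\ls\psi(t)$, and so $(1-t)\psi(t)\ls\psi(0)=n\log L$. At $t=s^2$ this is the assertion.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $g$ be an even convex function on $\R^n$ with Lipschitz gradient, such that $\E\nabla^2g(G)=aI$ and $\nabla^2g\preceq LaI$, where $a>0$. Let $Y$ have finite second moment and $h(Y)\gr h(bG)$, where $b>0$. For every $0<s<1$ there is a coupling of $Y$ and $G$ with
$$\E\langle Y,P_s\nabla g(G)\rangle\gr na\,b\,s\,L^{-s^2/(1-s^2)}.$$
\end{lemma}

\begin{proof}
Fathi's inequality \cite{Fat} states that $W_2^2(\mu,\nu)\ls2\Ent(\mu|\gamma_n)+2\Ent(\nu|\gamma_n)$ if one of the probability measures $\mu,\nu$ is centered. Let $U,U'$ be an optimal coupling of two such measures with finite second moments. The second moments cancel from the two sides, and we are left with
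$$\E\langle U,U'\rangle\gr h(U)+h(U')-n\log(2\pi).$$
This is at least $n$ if both entropies are at least $h(G)=\frac n2\log(2\pi e)$.

The map $V=P_s\nabla g$ is odd, smooth and Lipschitz. Its Jacobian matrix $sP_s\nabla^2g$ is positive definite everywhere, because $P_s$ has a positive kernel and $a>0$. Hence $V$ is injective, and by Lemma \ref{lem:logdet}
$$h(V(G))=h(G)+\E\log\det\big(sP_s\nabla^2g(G)\big)\gr h(wG),\qquad w=asL^{-s^2/(1-s^2)}.$$
It remains to couple $U=Y/b$ and $U'=V(G)/w$ optimally.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We may assume that all $\lambda_i>0$ and, after applying a map in $SL_n$ to $D$ and the $X_i$, that the minimum in \eqref{eq:mean} is attained at $T=I$. Let $\phi=\|\cdot\|_D$ and $\ell=\E\phi(G)$. Minimality and Euler's identity give $\E[\nabla\phi(G)\otimes G]=(\ell/n)I$. Moreover, $\|\nabla\phi\|_2\ls\sqrt{\pi/2}\,\ell$, because $\nabla\phi\in D^\circ$ and $\E|\langle y,G\rangle|\ls\ell$ for $y\in D^\circ$. The even convex function $g=2P_{1/\sqrt2}\,\phi$ satisfies
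$$\nabla g=\sqrt2\,P_{1/\sqrt2}\nabla\phi,\qquad\nabla^2g(x)=\sqrt2\,\E\Big[\nabla\phi\Big(\frac{x+G}{\sqrt2}\Big)\otimes G\Big].$$
It follows that $\E\nabla^2g(G)=(\ell/n)I$ and $\nabla^2g\preceq\sqrt2\,\ell I$. If $\lambda_i\ls1/2$, Lemma \ref{lem:coupling} with $s=\sqrt2\lambda_i$ and $L=en$ provides a standard Gaussian vector $G_i$ such that
$$\E\langle X_i,P_{\lambda_i}\nabla\phi(G_i)\rangle\gr\ell\lambda_i(en)^{-4\lambda_i^2}\gr\ell\lambda_i\big(1-4\lambda_i^2\log(en)\big).$$
If $\lambda_i>1/2$, the last expression is negative, while the first is zero if we take $G_i$ independent of $X_i$. Let the pairs $(X_i,G_i)$ be independent and put $Z=\sum\lambda_iG_i$. Then
$$\E\Big\|\sum_i\lambda_iX_i\Big\|_D\gr\sum_i\lambda_i\E\langle X_i,\nabla\phi(Z)\rangle=\sum_i\lambda_i\E\langle X_i,P_{\lambda_i}\nabla\phi(G_i)\rangle,$$
and \eqref{eq:mean} follows.

For the lower bound in \eqref{eq:iso}, take $\lambda_i=n^{-1/2}$ and $X_i=\sqrt{2\pi e}\,|B_2^n|^{-1/n}x_i$, so that $h(X_i)=h(G)$. We have $\E\|G\|_{TD}=M(TD)\,\E\|G\|_2$, and by Stirling's formula both $\E\|G\|_2$ and $\sqrt{2\pi e}\,|B_2^n|^{-1/n}$ equal $\sqrt n\,(1+O(\log(en)/n))$. For the upper bound, take $V_i=T^{-1}B_2^n$. Then $\sum Tx_i$ is rotationally invariant, so $\E\|\sum x_i\|_D=M(TD)\,\E\|\sum Tx_i\|_2\ls\sqrt n\,M(TD)$.
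\end{proof}

\section{A Gaussian version of the Gluskin--Milman inequality}\label{sec:small}

In this section we apply the coupling to the summands conditioned on the small ball event. Two more known facts are needed. First, if the $X_i$ are independent with densities at most $1$, then
\begin{equation}\label{eq:density}
\hbox{the density of }\ \sum_i\lambda_iX_i\ \hbox{ is at most }\ (\sqrt e/\|\lambda\|_2)^n .
\end{equation}
Like \eqref{eq:GM}, this is a consequence of the sharp Young inequality; see \cite{BC}. Second, by Talagrand's inequality \cite{Tal}, every Lipschitz function $u$ and every probability measure $\nu$ on $\R^n$ satisfy
\begin{equation}\label{eq:talagrand}
\Big|\int u\,d\nu-\int u\,d\gamma_n\Big|\ls\|u\|_{\rm Lip}\sqrt{2\Ent(\nu|\gamma_n)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:small}]
{\it Step 1: Reductions.} Order the weights so that $|\lambda_i|=\lambda_i^*$. For $1\ls j\ls q$ put
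$$Y_j=\sum_{i\equiv j\ ({\rm mod}\ q)}\lambda_iX_i,\qquad b_j=\Big(\sum_{i\equiv j\ ({\rm mod}\ q)}\lambda_i^2\Big)^{1/2}.$$
Then $b_j\gr\lambda_j^*$ and $b_j^2\gr q^{-1}\sum_{i>q}(\lambda_i^*)^2$, so $\sum b_j\gr\frac12\sqrt q\,\|\lambda\|_{(q)}$. By homogeneity we may assume that $\sum b_j=\sqrt q$. Then $\|\lambda\|_{(q)}\ls2$ and $\|\lambda\|_2\gr1$. Since $\rho_\delta(tD)=\rho_\delta(D)/t$, it is enough to prove the following for every $D$: if the event
$$\mathcal A=\{Y_1+\cdots+Y_q\in z+D\}$$
has probability at least $e^{-2\delta n}$, then $\rho_\delta(D)\ls C$.

By \eqref{eq:density}, this hypothesis implies $|D|^{1/n}\gr e^{-5/2}$. If $|D|^{1/n}\gr\sqrt q$, or if $\delta$ exceeds a small absolute constant $\delta_0$, the conclusion now follows from \eqref{eq:range}. So assume that $|D|^{1/n}\ls\sqrt q$ and $\delta\ls\delta_0$. In particular $2\ls q\ls n$. The constant $\delta_0$ is chosen in Step 5, and the constants in Steps 2--4 do not depend on it. Applying a map in $SL_n$ to $D$, $z$ and the $X_i$, we may also assume that \eqref{eq:pisier} holds with
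\begin{equation}\label{eq:R}
\mathcal E=RB_2^n,\qquad c\sqrt n\ls R\ls C\sqrt{qn}.
\end{equation}

\smallskip
{\it Step 2: Conditioning.} Partition $\R^n$ into cubes of side $\sqrt q$. Comparing volumes, we see that a ball of radius $R$ meets at most $C^n$ of them. By \eqref{eq:pisier}, every translate of $D$ meets at most $e^{C_1n}$ of them. Let $p=e^{-(C_1+2)n}/(2q)$, and call a cube $Q$ light for $j$ if $\PP(Y_j\in Q)<p$. Once the other summands are fixed, $\mathcal A$ confines $Y_j$ to a translate of $D$. So the probability that $\mathcal A$ occurs and some $Y_j$ lies in a cube that is light for $j$ is at most $qe^{C_1n}p\ls\frac12e^{-2\delta n}$. Consequently there are cubes $Q_1,\ldots,Q_q$ with $\PP(Y_j\in Q_j)\gr p\gr e^{-Cn}$ and
$$\PP(\mathcal A\mid Y_1\in Q_1,\ldots,Y_q\in Q_q)\gr\tfrac12e^{-2\delta n}\gr e^{-3\delta n}.$$

Let $\nu_j$ be the law of $Y_j$ given $Y_j\in Q_j$. Let $\mu$ be $\bigotimes\nu_j$ conditioned on $\mathcal A$, with marginals $\mu_j$. Since $\mu\ls e^{3\delta n}\bigotimes\nu_j$,
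\begin{equation}\label{eq:total}
\Ent\Big(\mu\,\Big|\bigotimes\mu_j\Big)=\Ent\Big(\mu\,\Big|\bigotimes\nu_j\Big)-\sum_j\Ent(\mu_j|\nu_j)\ls3\delta n .
\end{equation}
If $b_j>0$, then by \eqref{eq:density} the density of $\mu_j$ is at most $e^{3n}p^{-1}(\sqrt e/b_j)^n\ls(C/b_j)^n$. Let $(W_1,\ldots,W_q)$ be a random vector with law $\mu$, minus its mean, and let $W=\sum W_j$. Then
\begin{equation}\label{eq:W}
W\in2D,\qquad\|W_j\|_2\ls\sqrt{qn},\qquad h(W_j)\gr h(c_1b_jG)\quad\hbox{if }b_j>0,
\end{equation}
and $W_j=0$ if $b_j=0$.

\smallskip
{\it Step 3: A smooth substitute for the norm.} Let $L=\delta^{-1/4}$ and define
$$f_0(x)=\min_{u\in\R^n}\Big(\|x-u\|_D+\frac L{2n}\|u\|_2^2\Big),\qquad f(x)=f_0(x)+\frac{\|x\|_2^2}{2q^4n}.$$
The Moreau envelope $f_0$ is even and convex, and its gradient is $(L/n)$-Lipschitz with values in $D^\circ$. Choose $T\in SL_n$ minimizing $\E f(TG)$; the quadratic term ensures that the minimum exists. Put $g=f\circ T$. For symmetric $A$ of trace zero, the derivative of $\E g(e^{sA}G)$ at $s=0$ vanishes, and it equals $\E\langle\nabla g(G),AG\rangle=\tr(A\,\E\nabla^2g(G))$. Hence
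\begin{equation}\label{eq:alpha}
\E\nabla^2g(G)=\frac\alpha nI,\qquad\hbox{where }\ \alpha=\E\langle\nabla g(G),G\rangle\gr\E g(G)\gr\E f_0(TG).
\end{equation}
We also have $(q^4n)^{-1}T^*T\preceq\nabla^2g\preceq(2L/n)T^*T$. Taking expectations in the left inequality, and inserting the result in the right one, we find
\begin{equation}\label{eq:T}
\|T\|_{\rm op}\ls q^2\sqrt\alpha,\qquad\nabla^2g\preceq2Lq^4\,\frac\alpha nI .
\end{equation}

\smallskip
{\it Step 4: The number $\alpha$ is bounded.} Let $s=q^{-1/2}$, so that $s^2/(1-s^2)=1/(q-1)$. Since $L\ls e^{q/4}$, we have $(2Lq^4)^{1/(q-1)}\ls C$. We apply Lemma \ref{lem:coupling} to $g$ and to $T^{-1}W_j$, which has the same entropy as $W_j$. It gives a coupling of $W_j$ with a standard Gaussian vector $G_j$ such that
\begin{equation}\label{eq:gain}
\E\langle T^{-1}W_j,P_s\nabla g(G_j)\rangle\gr c_2\,\alpha\,b_j/\sqrt q .
\end{equation}
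When $b_j=0$, any coupling will do. Given $(W_1,\ldots,W_q)$, we draw the $G_j$ independently, each from its conditional law given $W_j$. Set
$$Z=\frac1{\sqrt q}\sum_{i=1}^qG_i,\qquad Z_j=\frac1{\sqrt{q-1}}\sum_{i\neq j}G_i,\qquad\hbox{so that }\ Z=sG_j+\sqrt{1-s^2}\,Z_j .$$

By \eqref{eq:total}, the joint law of the pairs $(W_i,G_i)$ has relative entropy at most $3\delta n$ with respect to the product of their laws. Under that product, $Z_j$ is standard Gaussian and independent of $(W_j,G_j)$. By data processing and the chain rule, the actual conditional law $\pi_j$ of $Z_j$ given $(W_j,G_j)$ therefore satisfies $\E\Ent(\pi_j|\gamma_n)\ls3\delta n$. For fixed $(W_j,G_j)$ consider
$$u_j(y)=\big\langle W_j,\nabla f\big(T(sG_j+\sqrt{1-s^2}\,y)\big)\big\rangle .$$
Its Gaussian mean is $\langle T^{-1}W_j,P_s\nabla g(G_j)\rangle$. By \eqref{eq:W} and \eqref{eq:T}, its Lipschitz constant is at most $\sqrt{qn}\cdot(2L/n)\cdot q^2\sqrt\alpha$. Thus \eqref{eq:talagrand}, Jensen's inequality and \eqref{eq:gain} give
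$$\E\langle W_j,\nabla f(TZ)\rangle=\E u_j(Z_j)\gr c_2\,\alpha\,b_j/\sqrt q-5q^{5/2}\delta^{1/4}\sqrt\alpha .$$
We sum over $j$, using $\sum b_j=\sqrt q$ and $q^{7/2}\delta^{1/4}\ls C$, to obtain
$$\E\langle W,\nabla f(TZ)\rangle\gr c_2\alpha-C\sqrt\alpha .$$
On the other hand, $W\in2D$, $\nabla f_0\in D^\circ$ and $\E\|Z\|_2\ls\sqrt{qn}$. Hence
$$\E\langle W,\nabla f(TZ)\rangle\ls2+\frac1{q^4n}\cdot q\sqrt{qn}\cdot q^2\sqrt\alpha\cdot\sqrt{qn}=2+\sqrt\alpha .$$
The two inequalities together show that $\alpha\ls C_2$.

\smallskip
{\it Step 5: Return to Gaussian measure.} By \eqref{eq:alpha} and Markov's inequality, $f_0(TG)\ls2C_2$ with probability at least $1/2$. On this event
$$TG\in2C_2D+2\sqrt{C_2n/L}\,B_2^n .$$
If $\delta_0$ is small enough, \eqref{eq:pisier} and \eqref{eq:R} show that the last ball is covered by $\exp(Cn/\sqrt L)$ translates of $D$. By \eqref{eq:shift},
$$\gamma_n\big((2C_2+1)T^{-1}D\big)\gr\tfrac12\exp(-C\delta^{1/8}n)\gr\exp(-\delta^{1/16}n),$$
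where the last inequality uses $\delta n\gr1$ and holds for small enough $\delta_0$. This means that $\rho_{\delta^{1/16}}(D)\ls2C_2+1$. Since $\log(e/\delta)\ls16\log(e/\delta^{1/16})$, Corollary \ref{cor:regular} gives $\rho_\delta(D)\ls C$.
\end{proof}

\section{Signed sums of random points}\label{sec:signs}

\subsection{Points from arbitrary sets}

\begin{proof}[Proof of Theorem \ref{thm:signs}\,{\rm (i)}]
Since $q=\lceil\log(e/\delta)\rceil\ls n$, inequality \eqref{eq:flat} gives $\|\epsilon\|_{(q)}\gr\sqrt n$ for every $\epsilon\in\{-1,1\}^n$. We apply Theorem \ref{thm:small} with $\lambda=\epsilon$ and $z=0$, and sum over $\epsilon\in S$. The total probability is at most $2^{\delta n}e^{-2\delta n}\ls e^{-\delta n}$.
\end{proof}

\subsection{Points from an ellipsoid}

For the converse we choose $S$ at random and compute a second moment, as is customary for symmetric perceptron models (see e.g.\ \cite{APZ}). Symmetry makes the correlation between two events quadratic in the overlap of the sign vectors.

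\begin{lemma}\label{lem:pair}
Let $K$ be a symmetric convex body with $\gamma_n(K)=e^{-k}$, and let $p=\gamma_n(2K)$. If $G'$ is an independent copy of $G$ and $|r|\ls1$, then
$$\PP\big(G\in2K,\ rG+\sqrt{1-r^2}\,G'\in2K\big)\ls p^2e^{4kr^2}.$$
\end{lemma}

\begin{proof}
For $|r|\gr1/2$ it is enough to note that $p\ls p^2e^k$. By the (B)-theorem, $\gamma_n(2tK)\ls p\,t^{k/\log2}$ for $t\gr1$. So, for $|r|<1/2$, conditioning on $G$ and using \eqref{eq:shift} bounds the probability by
\[p\,\gamma_n\big(2K/\sqrt{1-r^2}\big)\ls p^2(1-r^2)^{-k/(2\log2)}\ls p^2e^{kr^2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}\,{\rm (ii)}]
Let $\rho=\rho_{\delta/100}(D)$ and $k=\delta n/100$. By Corollary \ref{cor:regular}, $\rho\ls C\rho_\delta(D)$. Choose $T\in SL_n$ such that $K=\rho\,TD$ satisfies $\gamma_n(K)=\Gamma(K)=e^{-k}$, and put $p=\gamma_n(2K)$.

Let $A$ be the matrix whose columns are independent standard Gaussian vectors $G_1,\ldots,G_n$. Independently of $A$, choose $N=\lfloor2^{\delta n}\rfloor$ independent uniform sign vectors $\epsilon^1,\ldots,\epsilon^N$. Let $\zeta$ be the number of indices $l$ with $A\epsilon^l/\sqrt n\in2K$, so that $\E\zeta=Np$. If $r=\langle\epsilon^1,\epsilon^2\rangle/n$, then $\sqrt n\,r$ is $1$-subgaussian, and hence $\E e^{4kr^2}\ls(1-8k/n)^{-1/2}\ls1.05$. Since $N\gr\max\{2,2^{\delta n/2}\}$, we also have $Np\gr N^{0.97}\gr1.9$. By Lemma \ref{lem:pair},
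$$\PP(\zeta>0)\gr\frac{(\E\zeta)^2}{\E\zeta^2}\gr\Big(\frac1{Np}+1.05\Big)^{-1}\gr0.6 .$$
We fix a realization $S=\{\epsilon^1,\ldots,\epsilon^N\}$ for which the probability with respect to $A$ is at least $0.6$.

To pass to uniform points, extend the $G_i$ to independent standard Gaussian vectors $\widetilde G_i$ in $\R^{n+2}$. The points $y_i=G_i/\|\widetilde G_i\|_2$ are then uniform in $B_2^n$. Put $w_i=\sqrt n/\|\widetilde G_i\|_2-1$. From $\E\|\widetilde G_i\|_2^{-2}=1/n$ and $\E\|\widetilde G_i\|_2^{-1}\gr(n+2)^{-1/2}$ we get $\E\|w\|_2^2\ls2$. For all $\epsilon\in\{-1,1\}^n$,
$$\Big\|\sum_{i=1}^n\epsilon_iy_i-\frac{A\epsilon}{\sqrt n}\Big\|_2\ls\frac{\|A\|_{\rm op}}{\sqrt n}\,\|w\|_2 .$$
As $\E\|A\|_{\rm op}^2\ls Cn$, the right-hand side is at most an absolute constant with probability at least $0.9$. By Proposition \ref{prop:dilates}, $K\supseteq e^{-3/2}B_2^n$. So, with probability at least $1/2$, some $\epsilon\in S$ has $\sum\epsilon_iy_i\in CK$. The points $x_i=|B_2^n|^{-1/n}T^{-1}y_i$ are uniform in an ellipsoid of volume one, and for this $\epsilon$ they satisfy $\|\sum\epsilon_ix_i\|_D\ls C|B_2^n|^{-1/n}\rho\ls C'\sqrt n\,\rho_\delta(D)$.
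\end{proof}

\paragraph{Application: the $\ell_p^n$-norms.}

If $D$ is invariant under permutations and sign changes of the coordinates, Bobkov's criterion applies to all of its dilates. In this case $\rho_\delta(D)$ is just the quantile of $\|G\|_D$ at level $e^{-\delta n}$.

\begin{corollary}\label{cor:lp}
For $1\ls p\ls\infty$ and $1/n\ls\delta\ls1$,
$$\rho_\delta(B_p^n)\simeq n^{1/p}\sqrt{\min\{p,\log(e/\delta)\}}.$$
Hence both parts of Theorem \ref{thm:signs} hold for $D=B_p^n$ with this expression in place of $\rho_\delta(D)$.
\end{corollary}

\begin{proof}
Recall that $|B_p^n|^{-1/n}\simeq n^{1/p}$. The upper bound follows from \eqref{eq:range} and from $\rho_\delta(B_p^n)\ls2\E\|G\|_p\ls C\sqrt p\,n^{1/p}$. Let $r=\min\{p,\log(e/\delta)\}$. For bounded $r$ the lower bound is also contained in \eqref{eq:range}. For large $r$, each coordinate of $G$ exceeds $\sqrt r$ in absolute value with probability at least $24e^{-r}$. By Chernoff's inequality more than $ne^{-r}$ coordinates do so, except with probability at most $\exp(-3ne^{-r})<e^{-\delta n}$. When they do, $\|G\|_p\gr e^{-1}\sqrt r\,n^{1/p}$.
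\end{proof}

\begin{remark}\label{rem:sharp}
We finish by checking the optimality of Theorem \ref{thm:small}. Given $D$, let $T\in SL_n$ maximize $\gamma_n(\rho_\delta(D)TD)$. The independent Gaussian vectors $X_i=T^{-1}G_i/\sqrt{2\pi}$ have densities at most $1$, and
$$\PP\Big(\Big\|\sum_i\lambda_iX_i\Big\|_D\ls\frac{\|\lambda\|_2\,\rho_\delta(D)}{\sqrt{2\pi}}\Big)=e^{-\delta n}.$$
So the radius has the right order for every $D$ when $\lambda$ is as in \eqref{eq:flat}.

Next, let $\lambda$ be arbitrary and let the $X_i$ be uniform in $[-\frac12,\frac12]^n$. In each coordinate of $\sum\lambda_iX_i$, bound the $q$ terms with the largest weights by the triangle inequality and the rest by Hoeffding's inequality. This gives
$$\PP\Big(\Big\|\sum_i\lambda_iX_i\Big\|_\infty\ls\sqrt q\,\|\lambda\|_{(q)}\Big)\gr(1-2e^{-2q})^n\gr e^{-\delta n}.$$
Since $\rho_\delta(B_\infty^n)\simeq\sqrt q$, the radius has the right order for every $\lambda$ when $D$ is the cube. In particular, with equal weights the Gaussian radius $c\|\lambda\|_2\rho_\delta(D)$ cannot be guaranteed for all norms with $o(\log(e/\delta))$ summands.
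\end{remark}

\footnotesize
\bigskip

\noindent{\bf Keywords:} signed sums, small ball probability, bounded densities, maximal Gaussian measure position, entropy.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B06, 52A40, 60E15.

\end{document}
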